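\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\FNN}{FNN}
\DeclareMathOperator{\FLOOR}{FLOOR}
\DeclareMathOperator{\Id}{Id}

\title{A short proof of universal approximation with\\ leaky ReLU networks of minimal width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rochau, Chan and Gottschalk showed that networks with one leaky ReLU $\sigma_\alpha$ and width $\max\{2,d_x,d_y\}$, or with the pair $\sigma_\alpha,\sigma_{-\alpha}$ and width $\max\{d_x,d_y\}$, approximate every function in $L^p(\R^{d_x},\R^{d_y})$ on compact sets, even if some hidden layer must consist of a single neuron. We give a short, self-contained proof of the full statement. The key observation is that finitely many vectors with distinct first coordinates increase in all coordinates at once after a shear. Networks of width one, run in parallel, can therefore pass through all of them. This replaces the bit extraction, filling curves and differential equations of earlier proofs. The whole network comes from one interpolation lemma and the absolute value, and the error is controlled by dominated convergence. The same construction gives uniform approximation when FLOOR or one fixed stepped leaky ReLU is added.
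\end{abstract}

\noindent\textbf{Keywords:} universal approximation, minimal width, leaky ReLU, interpolation, autoencoders

\section{Introduction}

A class of feedforward neural networks (FNNs) is a \emph{universal approximator} if it comes arbitrarily close to every function in a given space. For one hidden layer of unlimited size, this property goes back to \citet{cybenko}, \citet{hornik} and \citet{leshno}. If the depth is unlimited instead, a bounded number of neurons per layer is enough \citep{lu,hanin}, and one can ask for the smallest such bound, the \emph{minimal width}. One can also ask how small the narrowest hidden layer may be. Its size is the \emph{minimal interior dimension} $d_{\min}$, which for an autoencoder is the dimension of the feature space.

For $L^p$ approximation of maps from $\R^{d_x}$ to $\R^{d_y}$, the first exact minimal width was found by \citet{park}, who treated ReLU networks on the whole space. Their \emph{coding scheme} encodes the input as a number, sends that number to a codeword for the output, and decodes the codeword by extracting its bits. On compact sets, \citet{cai} proved that width $\max\{d_x,d_y\}$ is always necessary, that leaky ReLU (LReLU) networks are universal at width $\max\{2,d_x,d_y\}$, and that the absolute value as a second activation removes the $2$. Outside dimension one, this proof rests on the universality of neural ODEs \citep{li} and on their discretization by narrow networks \citep{duan}.

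Later proofs returned to the coding scheme. \citet{kim} obtained width $\max\{2,d_x,d_y\}$ for ReLU and related activations, and \citet{shin} obtained it for squashable activations. Both classes contain the LReLU. \citet{rochau} proved both of Cai's upper bounds with a fixed slope and with $d_{\min}=1$. This is their first main theorem, and it is Theorem~\ref{thm:Lp} below. Table~\ref{tab} lists what each of these proofs relies on.

Uniform approximation behaves differently, since continuous monotone activations meet topological obstructions \citep{kim,hwang,chu}. A discontinuous activation avoids them \citep{park,cai,rochau}.

\begin{table}[t]
\centering\small
\begin{tabular}{lccp{6.7cm}}
\toprule
Reference & Width one & $d_{\min}=1$ & Ingredients of the proof\\
\midrule
\citet{cai} & yes & -- & Universality of neural ODEs; a splitting method; approximation of monotone functions\\[3pt]
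\citet{kim} & -- & yes & Repeated projections onto half-spaces; bit extraction; approximation of ReLU by LReLUs\\[3pt]
\citet{shin} & -- & yes & Approximate step functions; an encoder with prescribed codewords; a curve that nearly fills the cube, built by induction on $d_y$\\[3pt]
\citet{rochau} & yes & yes & Two memorizers; bit extraction by max-min strings; approximation of ReLU and of all other slopes by one slope\\
\midrule
This paper & yes & yes & Interpolation of increasing data; a fold; a shear\\
\bottomrule
\end{tabular}
\caption{Proofs of $L^p$ universality of LReLU networks at minimal width. ``Width one'' is the case $d_x=d_y=1$ with a second, non-monotone activation. The second and third rows also cover activations that are not considered here.}
\label{tab}
\end{table}

\paragraph{Main contributions.}
The first contribution is a proof of Theorem~\ref{thm:Lp} that quotes no result about neural networks. It gains mostly in the decoder. The earlier decoders reach every cell of a fine grid in $[0,1]^{d_y}$. Ours visits only the finitely many output vectors that the target function calls for. After a small perturbation these have distinct first coordinates, so the first coordinate itself can serve as the codeword. The decoder is then
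\[
t\longmapsto\bigl(t,\;h_2(t)-Lt,\;\dots,\;h_{d_y}(t)-Lt\bigr),
\]
where $L$ is large and the $h_j$ are increasing networks of width one. Moreover, all parts are built directly with the given slope $\alpha$. No LReLU or ReLU has to be approximated afterwards, and one construction serves both activation sets.

The second contribution is a by-product. Changing one scalar function in the construction proves the uniform approximation theorem of \citet{rochau} for LReLUs. Their stepped LReLUs use a continuum of step heights or a continuum of slopes. We need one of each.

\paragraph{Ideas taken from earlier work.}
The division into encoder, memorizer and decoder is due to \citet{park}, and our encoder is essentially that of \citet{rochau}. Lemma~\ref{lem:interp} is implicit in the proof by \citet{duan} that LReLU networks of width one approximate monotone functions; we prove it by a single induction. Following a monotone map by a sawtooth is the one-dimensional argument of \citet{cai}, and producing a sawtooth by repeated folding is familiar from \citet{telgarsky}. The filling curve of \citet{shin} also keeps its parameter as the first coordinate. Making a function monotone by adding a linear term is classical, and related decompositions appear in \citet{duan} and in the width-two memorizer of \citet{rochau}. What we believe to be new is the use of this device to build the decoder at width $d_y$, and the resulting proof.

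\paragraph{Structure of the paper.}
Section~\ref{sec:main} states the results and Section~\ref{sec:coding} sets up the coding scheme. Section~\ref{sec:interp} proves the interpolation lemma, from which Section~\ref{sec:impl} builds the parts of the network. Section~\ref{sec:proofs} assembles them, and Section~\ref{sec:outlook} concludes.

\section{Notation and main results}\label{sec:main}

Throughout, $d_x,d_y\in\mathbb{N}$ and $\alpha\in(0,1)\cup(1,\infty)$ are fixed. We write $\|\cdot\|_{\max}$ for the maximum norm of a vector, $\|f\|_{\K,p}=(\int_\K\|f(x)\|_p^p\,dx)^{1/p}$, and $\|f\|_{\K,\sup}=\sup_{x\in\K}\|f(x)\|_{\max}$.

\begin{definition}
An \emph{FNN} with activations in $\A$ is a map
\[
\phi=W_\ell\circ\Sigma_{\ell-1}\circ W_{\ell-1}\circ\dots\circ\Sigma_1\circ W_1,
\]
where each $W_i:\R^{d_{i-1}}\to\R^{d_i}$ is affine and $\Sigma_i$ applies to each coordinate some function from $\A$. Its \emph{width} is $\max\{d_0,\dots,d_\ell\}$, and for $\ell\ge2$ we put $d_{\min}=\min\{d_1,\dots,d_{\ell-1}\}$. The set $\FNN_\A^{(w,1)}(d_x,d_y)$ consists of the FNNs from $\R^{d_x}$ to $\R^{d_y}$ with width at most $w$ and $d_{\min}=1$.
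\end{definition}

\begin{definition}
The LReLU with slope $\beta$ and the stepped LReLU are
\[
\sigma_\beta(t)=\begin{cases}\beta t,&t<0,\\ t,&t\ge0,\end{cases}
\qquad\qquad
\rho(t)=\begin{cases}\alpha t,&t<0,\\ t+1,&t\ge0.\end{cases}
\]
We also write $\FLOOR(t)=\lfloor t\rfloor$.
\end{definition}

\begin{theorem}[\citealp{rochau}]\label{thm:Lp}
Let either
\begin{enumerate}
\item[(a)] $\A=\{\sigma_\alpha\}$ and $w=\max\{2,d_x,d_y\}$, or
\item[(b)] $\A=\{\sigma_\alpha,\sigma_{-\alpha}\}$ and $w=\max\{d_x,d_y\}$.
\end{enumerate}
For all $p\in[1,\infty)$, $f\in L^p(\R^{d_x},\R^{d_y})$, compact $\K\subset\R^{d_x}$ and $\epsilon>0$, there is $\phi\in\FNN_\A^{(w,1)}(d_x,d_y)$ with $\|f-\phi\|_{\K,p}<\epsilon$.
\end{theorem}

For $d_x=d_y\ge2$, this says that autoencoders with a single feature and no layer wider than the input are universal.

\begin{theorem}\label{thm:sup}
Let $\A$ and $w$ be as in (a) or (b), and let $\tau\in\{\FLOOR,\rho\}$. For all continuous $f:\R^{d_x}\to\R^{d_y}$, compact $\K\subset\R^{d_x}$ and $\epsilon>0$, there is $\phi\in\FNN_{\A\cup\{\tau\}}^{(w,1)}(d_x,d_y)$ with $\|f-\phi\|_{\K,\sup}<\epsilon$.
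\end{theorem}

\citet[Section 2.1]{rochau} state this for $\FLOOR$ and for several infinite families of stepped LReLUs. Each of those families contains one of our sets $\A\cup\{\rho\}$ with the same width.

\begin{remark}[Combining networks]\label{rem:rules}
We say that a map \emph{has width $w$} if on every bounded set it agrees with some FNN of width at most $w$. Our networks send bounded sets to bounded sets, so a composition of maps of width $w$ has width $w$. On a bounded set and for large $C$, the standard identity
\[
t=\sigma_\alpha(t+C)-C\qquad(t\ge-C)
\]
passes a scalar unchanged through a hidden layer with one neuron. This has two consequences.
\begin{enumerate}
\item[(1)] If $g_1,\dots,g_d$ have width one, then $x\mapsto(g_1(x_1),\dots,g_d(x_d))$ has width $d$. Indeed, we pad the $d$ networks to equal depth and use diagonal weight matrices.
\item[(2)] If $G:\R^{d_x}\to\R$ and $H:\R\to\R^{d_y}$ have width $w$, then on every bounded set $H\circ G$ agrees with an element of $\FNN_\A^{(w,1)}(d_x,d_y)$. Indeed, we insert the one-neuron layer between $G$ and $H$.
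\end{enumerate}
\end{remark}

\section{Coding scheme}\label{sec:coding}

Let $Q=[0,1)^{d_x}$, let $N\ge2$ be an integer, and put $n=N^{d_x}$. For $q:\R\to\R$ define
\[
E_q(x)=\sum_{i=1}^{d_x}N^{i-1}q(Nx_i).
\]
If $q$ has width one, then $E_q$ has width $d_x$ by Remark~\ref{rem:rules}(1). The \emph{encoder} is $E=E_{\FLOOR}$. It is constant on each of the $n$ half-open cubes of side $1/N$ that partition $Q$, and it numbers these cubes by $0,\dots,n-1$, in base $N$.

\begin{lemma}\label{lem:code}
Let $f:[0,1]^{d_x}\to[0,1]^{d_y}$ be continuous and let $\delta>0$. There are $N$ and vectors $y_0,\dots,y_{n-1}\in[0,1]^{d_y}$ with pairwise distinct first coordinates such that
\[
\|f(x)-y_{E(x)}\|_{\max}\le\delta\qquad\text{for all }x\in Q.
\]
\end{lemma}

\begin{proof}
By uniform continuity, $f$ varies by at most $\delta/2$ on each cube when $N$ is large. Let $y_k$ be a value of $f$ on cube $k$. Then move the first coordinates within $[0,1]$, by at most $\delta/2$ each, to make them distinct.
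\end{proof}

Write $z_k=y_{k,1}$ for the first coordinate of $y_k$. Our network will follow the scheme
\[
x\ \xmapsto{\ \text{encoder}\ }\ k\ \xmapsto{\ \text{memorizer}\ }\ z_k\ \xmapsto{\ \text{decoder}\ }\ y_k .
\]

\section{Interpolating increasing data with one leaky ReLU}\label{sec:interp}

\begin{lemma}\label{lem:interp}
Let $s_1<\dots<s_r$ and $t_1<\dots<t_r$ be real numbers. There is a strictly increasing FNN $h$ of width one, with activation $\sigma_\alpha$, such that $h(s_i)=t_i$ for all $i$.
\end{lemma}

\begin{proof}
For $c\in\R$ and $\lambda>0$, consider the strictly increasing map
\[
\kappa_{c,\lambda}(t)=\begin{cases}t,&t\le c,\\ c+\lambda(t-c),&t\ge c.\end{cases}
\]
We have $\kappa_{c,\alpha}(t)=c-\sigma_\alpha(c-t)$ and $\kappa_{c,1/\alpha}(t)=c+\sigma_\alpha(t-c)/\alpha$. By iteration, $\kappa_{c,\lambda}$ is an FNN of width one whenever $\lambda$ is an integer power of $\alpha$.

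A translation fits the first point. Suppose that $h$ fits the first $i<r$ points, and put $u=h(s_{i+1})$. Both $u$ and $t_{i+1}$ exceed $t_i$. The integer powers of $\alpha$ become arbitrarily large and arbitrarily small. So for one of them, say $\lambda$, the number $t_{i+1}$ lies in the closed interval with endpoints $u$ and $t_i+\lambda(u-t_i)$. These endpoints are the values of
\[
\kappa_{c,\lambda}(u)=c+\lambda(u-c)
\]
at $c=u$ and at $c=t_i$. Hence $\kappa_{c,\lambda}(u)=t_{i+1}$ for some $c\in[t_i,u]$. Since $\kappa_{c,\lambda}$ fixes $t_1,\dots,t_i$, the network $\kappa_{c,\lambda}\circ h$ fits the first $i+1$ points.
\end{proof}

\section{Implementing the coding scheme with leaky ReLU FNNs}\label{sec:impl}

Only the encoder has to be approximated. The memorizer and the decoder are exact.

\begin{lemma}[Encoder]\label{lem:enc}
There are maps $E_m:\R^{d_x}\to\R$ of width $d_x$, with activation $\sigma_\alpha$, that are uniformly bounded on $Q$ and converge to $E$ at every point of $Q$.
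\end{lemma}

\begin{proof}
For $m\ge2$, Lemma~\ref{lem:interp} gives an increasing $q_m$ of width one that fixes $0,1,\dots,N$ and sends $j+1-\frac1m$ to $j+\frac1m$ for $j=0,\dots,N-1$. By monotonicity, $q_m$ maps $[0,N]$ into itself and $[j,j+1-\frac1m]$ into $[j,j+\frac1m]$. Thus $q_m(t)\to\lfloor t\rfloor$ for every $t\in[0,N)$. Take $E_m=E_{q_m}$.
\end{proof}

\begin{lemma}[Memorizer and decoder]\label{lem:dec}
Let $\A$ and $w$ be as in Theorem~\ref{thm:Lp}, and let $y_0,\dots,y_{n-1}\in[0,1]^{d_y}$ have pairwise distinct first coordinates $z_0,\dots,z_{n-1}$. There is a continuous map $\gamma:\R\to\R^{d_y}$ of width $w$, with activations in $\A$, such that $\gamma(k)=y_k$ for all $k$.
\end{lemma}

\begin{proof}
\emph{From $k$ to $z_k$, by a fold.} The identities
\[
|t|=\frac{\sigma_\alpha(t)+\sigma_\alpha(-t)}{1-\alpha}
=\sigma_{-\alpha}\bigl(-\sigma_\alpha(t)/\alpha\bigr)
\]
show that the absolute value has width two in case (a) and width one in case (b). In both cases $F(t)=\bigl||t-1|-1\bigr|$ therefore has width $w$. This map fixes each point of $[0,1]$ and subtracts $2$ from each $t\ge2$. The numbers $2k+z_k$ increase strictly with $k$, so Lemma~\ref{lem:interp} gives $h_1$ with $h_1(k)=2k+z_k$. The $n$-th iterate of $F$ then satisfies $F^n(h_1(k))=z_k$.

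\emph{From $z_k$ to $y_k$, by a shear.} Choose $L$ larger than all the quotients $|y_{k,j}-y_{l,j}|/|z_k-z_l|$ with $k\ne l$. Then $z_k<z_l$ implies $y_{k,j}+Lz_k<y_{l,j}+Lz_l$. For $j=2,\dots,d_y$, Lemma~\ref{lem:interp} therefore gives $h_j$ with $h_j(z_k)=y_{k,j}+Lz_k$. The map
\[
D(t)=\bigl(t,\;h_2(t)-Lt,\;\dots,\;h_{d_y}(t)-Lt\bigr)
\]
sends $z_k$ to $y_k$. It makes $d_y$ copies of $t$, applies $\Id,h_2,\dots,h_{d_y}$ in parallel, and ends with a linear map. So it has width $d_y$ by Remark~\ref{rem:rules}(1).

Take $\gamma=D\circ F^n\circ h_1$.
\end{proof}

\section{Universal approximation and proofs of the main results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:Lp}]
Continuous functions are dense in $L^p$, so we may assume that $f$ is continuous. Invertible affine changes of the input and the output are absorbed by the first and last layers, and they alter the error by at most a constant factor. We may therefore also assume that $\K\subset Q$ and $f([0,1]^{d_x})\subset[0,1]^{d_y}$.

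Fix $0<\delta<\epsilon/d_y$. Take $N$ and the $y_k$ from Lemma~\ref{lem:code}, the $E_m$ from Lemma~\ref{lem:enc}, and $\gamma$ from Lemma~\ref{lem:dec}. Since $\gamma(E(x))=y_{E(x)}$ on $Q$,
\begin{equation}\label{eq:sup}
\|f-\gamma\circ E\|_{Q,\sup}\le\delta .
\end{equation}
As $\gamma$ is continuous, the maps $\gamma\circ E_m$ are uniformly bounded on $Q$ and converge there pointwise to $\gamma\circ E$. By dominated convergence,
\[
\lim_{m\to\infty}\|f-\gamma\circ E_m\|_{Q,p}=\|f-\gamma\circ E\|_{Q,p}\le d_y^{1/p}\delta<\epsilon .
\]
By Remark~\ref{rem:rules}(2), each $\gamma\circ E_m$ agrees on $Q$ with an element of $\FNN_\A^{(w,1)}(d_x,d_y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sup}]
Normalize $f$ and $\K$ and obtain \eqref{eq:sup} as above. If $\tau=\FLOOR$, then $E$ itself has width $d_x$, and Remark~\ref{rem:rules}(2) finishes the proof.

Let $\tau=\rho$. For every $c\in\R$, the map
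\[
J_c(t)=c+\rho\bigl(-\sigma_\alpha(c-t)/\alpha\bigr)=t+\mathbf{1}_{\{t\ge c\}}
\]
is a strictly increasing FNN of width one. Given $m\in\mathbb{N}$, put $g_0(t)=t/m$ and $g_j=J_{g_{j-1}(j)}\circ g_{j-1}$ for $j=1,\dots,N$. Each $g_{j-1}$ is strictly increasing, so $g_j(t)=g_{j-1}(t)+\mathbf{1}_{\{t\ge j\}}$. Thus $\tilde q_m=g_N$ has width one and equals $\lfloor t\rfloor+t/m$ on $[0,N)$.

It follows that $E_{\tilde q_m}\to E$ uniformly on $Q$. Since $\gamma$ is uniformly continuous on bounded intervals, also $\gamma\circ E_{\tilde q_m}\to\gamma\circ E$ uniformly on $Q$. Now \eqref{eq:sup} and Remark~\ref{rem:rules}(2) give the claim for large $m$.
\end{proof}

\section{Conclusion and outlook}\label{sec:outlook}

Both theorems come from the single formula $D\circ F^n\circ h_1\circ E_q$. The norm decides only which approximation $q$ of the floor function is used. The choice between (a) and (b) decides only whether the absolute value costs two neurons or one, and this accounts for the $2$ in $\max\{2,d_x,d_y\}$.

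We have not tried to optimize the depth, which in our construction is at least proportional to the number $N^{d_x}$ of cubes. The method also does not cover ReLU, for which Lemma~\ref{lem:interp} fails and the result of \citet{kim} needs a different argument. It would be interesting to know exactly which activations interpolate all increasing data at width one.

\begin{thebibliography}{99}

\bibitem[Cai(2023)]{cai}
Y.~Cai. Achieve the minimum width of neural networks for universal approximation. \emph{ICLR}, 2023. arXiv:2209.11395.

\bibitem[Chu and Weinkove(2026)]{chu}
B.~Chu and B.~Weinkove. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229, 2026.

\bibitem[Cybenko(1989)]{cybenko}
G.~Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Mathematics of Control, Signals and Systems}, 2:303--314, 1989.

\bibitem[Duan et~al.(2022)]{duan}
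Y.~Duan, L.~Li, G.~Ji, and Y.~Cai. Vanilla feedforward neural networks as a discretization of dynamical systems. arXiv:2209.10909, 2022.

\bibitem[Hanin and Sellke(2017)]{hanin}
B.~Hanin and M.~Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

\bibitem[Hornik et~al.(1989)]{hornik}
K.~Hornik, M.~Stinchcombe, and H.~White. Multilayer feedforward networks are universal approximators. \emph{Neural Networks}, 2:359--366, 1989.

\bibitem[Hwang(2023)]{hwang}
G.~Hwang. Minimum width for deep, narrow MLP: a diffeomorphism approach. arXiv:2308.15873, 2023.

\bibitem[Kim et~al.(2024)]{kim}
N.~Kim, C.~Min, and S.~Park. Minimum width for universal approximation using ReLU networks on compact domain. \emph{ICLR}, 2024. arXiv:2309.10402.

\bibitem[Leshno et~al.(1993)]{leshno}
M.~Leshno, V.~Ya.~Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6:861--867, 1993.

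\bibitem[Li et~al.(2023)]{li}
Q.~Li, T.~Lin, and Z.~Shen. Deep learning via dynamical systems: an approximation perspective. \emph{Journal of the European Mathematical Society}, 25, 2023.

\bibitem[Lu et~al.(2017)]{lu}
Z.~Lu, H.~Pu, F.~Wang, Z.~Hu, and L.~Wang. The expressive power of neural networks: a view from the width. \emph{NeurIPS}, 2017.

\bibitem[Park et~al.(2021)]{park}
S.~Park, C.~Yun, J.~Lee, and J.~Shin. Minimum width for universal approximation. \emph{ICLR}, 2021. arXiv:2006.08859.

\bibitem[Rochau et~al.(2024)]{rochau}
D.~Rochau, R.~Chan, and H.~Gottschalk. New advances in universal approximation with neural networks of minimal width. arXiv:2411.08735, 2024. We refer to the revised version.

\bibitem[Shin et~al.(2025)]{shin}
J.~Shin, N.~Kim, G.~Hwang, and S.~Park. Minimum width for universal approximation using squashable activation functions. arXiv:2504.07371, 2025.

\bibitem[Telgarsky(2016)]{telgarsky}
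M.~Telgarsky. Benefits of depth in neural networks. \emph{COLT}, 2016.

\end{thebibliography}

\end{document}
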